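# THE PRICE OF THE LENGTH CONSTRAINT IN THE CONTINUOUS MINIMUM COST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path between two points is to minimize the line integral of a nonnegative cost, subject to a bound $L$ on its Euclidean length. We ask how fast the optimal value approaches the unconstrained one as $L\to\infty$, and call the difference the *price* of the constraint. We consider costs of Hölder smoothness $s$ on the unit cube of $\mathbb R^d$, $d\ge2$, with no assumption on where they vanish, and find exactly which nonincreasing functions $\phi(L)\to0$ the price can stay above. If $s<d-1$, it can stay above any of them. If $s=d-1$, the condition is $\int^\infty\phi(L)(\log L)^{d-1}\,dL/L<\infty$. If $s>d-1$, it is $\int^\infty(\phi(L)/L)^{(d-1)/s}\,dL<\infty$. We also find the worst-case orders of the price, of the error caused by adding a small constant to the cost, and of the best deterministic approximation of the unconstrained value from point evaluations. For Lipschitz costs in the plane, coming within $\varepsilon$ of the unconstrained optimum requires length $\exp(\Theta(\varepsilon^{-1/2}))$ in the worst case.

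**Key words.** constrained shortest paths, degenerate Eikonal equations, network approximation, Hölder classes, worst-case complexity

**AMS subject classifications.** 49L25, 65K10, 65Y20, 90C35

## 1. Introduction.

A vehicle crossing a hazardous region can lower its risk by making detours, but only as far as its fuel allows. Muhandiramge, Boland, and Wang [12] model this as the Continuous Length-Constrained Minimum Cost Path Problem (C-LCMCPP). Given a compact convex domain $\Omega$, points $a,b\in\Omega$, and a Hölder continuous cost $F:\Omega\to[0,\infty)$, one seeks

$$J_F^*(L)=\inf\{J_F[p]:\ Eu[p]\le L\},\qquad J_F[p]=\int_pF,\qquad Eu[p]=\int_p1. \tag{1.1}$$

Here $p$ runs over paths from $a$ to $b$ in $\Omega$, and the integrals are with respect to arclength.

Our question is how much length is enough. In other words, how fast does the price $P_F(L)=J_F^*(L)-J_F^*(\infty)$ tend to zero? If $\min F>0$, the price vanishes once $L\ge|a-b|\max F/\min F$. However, a risk may be zero or negligible on a complicated set, and the hypotheses of [12] allow this. Long detours through such a set are almost free, and it is not clear that smoothness of $F$ limits their usefulness.

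The question bears on both of the usual ways of solving (1.1). Continuous methods either add the remaining length to the state, as in Kumar and Vladimirsky [8], or move it into the objective with a multiplier $\lambda$, as in Mitchell and Sastry [11]. The second choice leads to the Eikonal equation $|\nabla u|=F+\lambda$, which degenerates at $\lambda=0$. Camilli and Siconolfi [4] study the maximal solutions of such degenerate equations. Camilli and Grüne [3] approximate them by a regularized scheme, prove convergence, and estimate the discretization error. We know of no rate for the regularization that is uniform over a Hölder class.

Network methods restrict the path to the edges of a graph $G$. If $J_G^*(L)$ is the resulting value, the lower bound formula of [12, (3.9)] reads

$$J_F^*(L)\ge\frac{J_G^*(L(1+\gamma))}{1+\gamma}-L\Delta_G, \tag{1.2}$$

where $\gamma$ measures the distortion of length and $\Delta_G$ the local oscillation of $F$. This formula tolerates zeros of $F$, but becomes empty as $L\to\infty$. The later estimates of Borndörfer, Danecker, and Weiser [2] and Taupin [17] need no length bound, but concern costs bounded away from zero.

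The closest earlier results that we know come from Sard's theorem and weak KAM theory. A theorem of Fathi, Figalli, and Rifford [7, Theorem 1.2] implies that, if $F^2\in C^2\cap C^{2d-3,1}$, then the zero set of $F$ has zero one-dimensional Hausdorff measure in the pseudometric with weight $F$. Mather [10] gave counterexamples at lower smoothness, in the spirit of Whitney [18]. The threshold in [7] corresponds to ours by scaling. That conclusion does not control the price, however: in our worst examples the zero set has diameter zero in this pseudometric. For the critical values of a smooth function, Yomdin [19] gave quantitative bounds, Bates [1] proved Sard's theorem at the borderline smoothness, and the recent preprint [15] gives summability conditions. These results do not apply directly to our value functions, which are in general only Lipschitz, however smooth $F$ is.

In this paper we answer the question on the cube $[0,1]^d$, for every $d\ge2$ and every smoothness $s>0$. The main result, Theorem 4.5, says that a nonincreasing function $\phi\to0$ lies below the price of some cost of smoothness $s$ if and only if it meets the condition in the first row of the table. The other rows give worst-case orders over costs of norm at most one, sharp up to constant factors.

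| | $s<d-1$ | $s=d-1$ | $s>d-1$ |
|---|---|---|---|
| Condition on $\phi$ | none | $\int^\infty\phi(L)(\log L)^{d-1}\frac{dL}L<\infty$ | $\int^\infty\big(\frac{\phi(L)}L\big)^{(d-1)/s}dL<\infty$ |
| Price at length $L$ | $1$ | $(\log L)^{-d}$ | $L^{1-s/(d-1)}$ |
| $J^*_{F+\lambda}(\infty)-J_F^*(\infty)$ | $1$ | $(\log\frac1\lambda)^{-d}$ | $\lambda^{1-(d-1)/s}$ |
| Best deterministic error in $J^*_F(\infty)$ from $N$ values of $F$ | $1$ | $(\log N)^{-d}$ | $N^{1-(s+1)/d}$ |

The setting of [12] is $d=2$, $s\le1$, so its Lipschitz case lies exactly on the threshold. Below the threshold, no number of evaluations of $F$ approximates the unconstrained value uniformly well. For each fixed $L$, in contrast, the constrained value can be approximated at a polynomial rate. In this sense the length constraint is what makes the problem of [12] tractable.

Several of our tools are borrowed. Local polynomial approximation followed by semialgebraic geometry is Yomdin's method [19, 20]. Averaging over segments is the Euclidean case of the segment inequality of Cheeger and Colding [6]. Our examples adapt the curves of Osgood [14] and Whitney [18]. The main additional ingredients are a reduction from sublevel sets to level sets and a thinning procedure at the threshold. They let us charge different ranges of $L$ to essentially different parts of the volume of $\Omega$, which produces the integral conditions.

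Section 2 fixes notation, section 3 bounds the price from above, and section 4 constructs costs that meet the bounds. Section 5 gives the consequences for computation.

## 2. Formulation.

Throughout, $d\ge2$, $\Omega=[0,1]^d$, and $a\ne b$ are points of $\Omega$. Paths are Lipschitz curves in $\Omega$. Inscribed polygons are no longer than the path, and their costs converge to its cost, so piecewise differentiable paths give the same infima.

We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Positive constants $c,C$ depend only on $d,s,a,b$ and may change between occurrences. The notation $x\asymp y$ means $cy\le x\le Cy$.

**DEFINITION 2.1.** *Write $s=k+\sigma$, with $k\ge0$ an integer and $0<\sigma\le1$. Let $\|F\|_s$ be the largest of the sup norms of $\partial^\beta F$, $|\beta|\le k$, and the $\sigma$-Hölder constants of $\partial^\beta F$, $|\beta|=k$. The class $C^s_+$ consists of the nonnegative $F\in C^k(\Omega)$ with $\|F\|_s<\infty$. The class $\mathcal F_s$ consists of those with $\|F\|_s\le1$.*

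Thus $s=1$ means Lipschitz. For $F\in\mathcal F_s$, the price is defined for $L\ge|a-b|$, is nonincreasing, is at most $\sqrt d$, and tends to zero. We set $\alpha=(d-1)/s$ and, for $x>1$,

$$\Psi(x)=\begin{cases}1,&s<d-1,\\(\log x)^{-d},&s=d-1,\\x^{d-1-s},&s>d-1.\end{cases}$$

**DEFINITION 2.2.** *For $\lambda>0$, let $D_\lambda(x,y)$ be the infimum of $\int_p(F+\lambda)$ over paths from $x$ to $y$. For $E\subseteq\Omega$, let $H_\lambda(E)$ be the infimum, over finite covers of $E$, of the sum of the $D_\lambda$-diameters of the covering sets.*

The infimum defining $D_\lambda$ is attained, by the Arzelà–Ascoli theorem and lower semicontinuity. Also $D_\lambda(a,b)\to J_F^*(\infty)$ as $\lambda\to0$, and $H_\lambda$ is subadditive. If $0<\lambda\le t$, then $u=D_\lambda(a,\cdot)$ is 1-Lipschitz for $D_t$. Hence

$$|u(E)|\le H_t(E)\qquad\text{for compact }E. \tag{2.1}$$

A *dyadic* number is one of $1,\frac12,\frac14,\dots$. An *$h$-cube* is a closed dyadic subcube of $\Omega$ with side $h$.

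## 3. Upper bounds on the price.

In this section $s\ge d-1$, so in particular $s\ge1$, and $F\in\mathcal F_s$.

### 3.1. Covering the region of low cost.

We use two published facts.

(A) If $Q$ is a cube of side $h$ and $\Pi$ is a polynomial of degree at most $k$, then $\{x\in Q:\Pi(x)\le0\}$ has at most $C$ components. Any two points of a component are joined within it by a path of length at most $Ch$. Here $C$ depends only on $d$ and $k$ [20, Chapter 4].

(B) If $i\ge1$ and $g$ is a $C^i$ function on an interval with $|g^{(i)}|\ge A>0$, then $|\{|g|\le\eta\}|\le C_i(\eta/A)^{1/i}$ [5].

**LEMMA 3.1.** *For every $h$-cube $Q$, we have $H_{h^s}(Q\cap\{F\le h^s\})\le Ch^{s+1}$.*

*Proof.* Take a Taylor polynomial $\Pi$ with $|F-\Pi|\le C_0h^s$ on $Q$. The set $\{x\in Q:\Pi(x)\le(1+C_0)h^s\}$ contains $Q\cap\{F\le h^s\}$, and $F\le Ch^s$ on it. By (A), it has at most $C$ components, each of $D_{h^s}$-diameter at most $Ch^{s+1}$. ∎

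Summing this estimate over all cubes would use the whole volume of $\Omega$ at every scale. To avoid that, we assign to each point a scale $\rho$ at which the derivatives of $F$ become significant.

**LEMMA 3.2.** *There are a constant $c_1\in(0,1]$ and a 1-Lipschitz function $\rho:\Omega\to[0,1]$ such that $F\le(\rho/c_1)^s$ and, for all dyadic $h$ and all $\tau\ge c_1h$,*

$$H_{h^s}(\{F\le h^s,\ \rho\ge\tau\})\le Ch^{s+1-d}\int_{\{\rho\ge\tau/2\}}(h/\rho)^{1/s}\,dx. \tag{3.1}$$

*Proof.* Let $\rho_0(x)=\max_{|\beta|\le k}|\partial^\beta F(x)|^{1/(s-|\beta|)}$. With $r=|x-y|$ and $\nu=\min(1,s-|\beta|)$, Taylor's formula gives

$$|\partial^\beta F(y)-\partial^\beta F(x)|\le Cr^\nu(\rho_0(x)+r)^{s-|\beta|-\nu}. \tag{3.2}$$

It follows that $\rho_0(y)\le C(\rho_0(x)+r)$. The 1-Lipschitz function

$$\rho(y)=\min_{x\in\Omega}\big(\rho_0(x)+|x-y|\big)$$

therefore satisfies $c_1\rho_0\le\rho\le\rho_0\le1$ for some $c_1$. Since $F\le\rho_0^s$, the first assertion holds.

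Fix a small constant $c_2\le1/4$, and consider the maximal dyadic cubes $W$ with $\operatorname{diam}W\le c_2\min_W\rho$. They cover $\{\rho>0\}$ and have disjoint interiors. By maximality, $\rho\asymp w$ on a cube $W$ of side $w$. If $W$ meets $\{\rho\ge\tau\}$, then $W\subseteq\{\rho\ge\tau/2\}$ and $w\ge ch$. For such a $W$, we claim that $W\cap\{F\le h^s\}$ is covered by at most $C(w/h)^{d-1/s}$ $h$-cubes.

If $w\le h$, one cube suffices. Suppose that $w>h$. Choose $x\in W$, and let $i<s$ be the order of a derivative attaining the maximum in $\rho_0(x)$. By equivalence of norms on homogeneous polynomials, some unit vector $e$ satisfies $|\partial_e^iF(x)|\ge c\rho_0(x)^{s-i}$. If $c_2$ is small enough, (3.2) gives

$$|\partial_e^iF|\ge cw^{s-i}\qquad\text{throughout }W.$$

If $i=0$, then $W\cap\{F\le h^s\}$ is empty unless $w\le Ch$, and the claim follows.

Let $i\ge1$. By (3.2), $F$ has Lipschitz constant at most $Cw^{s-1}$ on $W$. The $h$-cubes in $W$ that meet $\{F\le h^s\}$ thus lie in $W\cap\{F\le Chw^{s-1}\}$. By (B), this set meets every line parallel to $e$ in length at most $Cw(h/w)^{1/i}$. Its volume is therefore at most $Cw^d(h/w)^{1/s}$, which proves the claim.

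Applying Lemma 3.1 to the covering cubes and summing over $W$ gives (3.1). ∎

### 3.2. Smoothness above the threshold.

A planar robot that heads for its target and skirts each obstacle travels at most the direct distance plus a multiple of the perimeters [9]. The next lemma is an analogue for minimizing paths in any dimension. It controls the cost spent in a sublevel set through the level set alone.

**LEMMA 3.3.** *Let $0<\lambda\le t$, and let $p$ attain $D_\lambda(a,b)$. Then*

$$\int_{p\cap\{F\le t\}}(F+\lambda)\le H_t(\{F=t\})+2t|a-b|.$$

*Proof.* Let $u=D_\lambda(a,\cdot)$, so that $|\nabla u|\le F+\lambda$ almost everywhere. Let $U\subseteq\mathbb R$ be an open set containing $u(\{F=t\})$. Put

$$\psi(y)=|[0,y]\setminus U|,\qquad v=\psi\circ u,\qquad X=\mathbf 1_{\{F<t\}}\nabla v.$$

The function $v$ is locally constant on $u^{-1}(U)$. The relatively open sets

$$O_1=\{F<t\},\qquad O_2=\{F>t\}\cup u^{-1}(U)$$

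cover $\Omega$, and $X=\nabla v$ on $O_1$ while $X=0$ on $O_2$. Thus $X$ is curl-free in the sense of distributions, and $|X|\le2t$. Since $\Omega$ is convex, $X=\nabla\Phi$ for a $2t$-Lipschitz function $\Phi$. Moreover, $\Phi-v$ is locally constant on $O_1$, and $\Phi$ is locally constant on $O_2$.

Parameterize $p$ by its accumulated $(F+\lambda)$-cost $y$. By minimality, $u(p(y))=y$. For almost every $y$, the derivative of $\Phi(p(y))$ is $1$ if $F(p(y))\le t$ and $y\notin U$, and is $0$ otherwise. Hence

$$|\{y:F(p(y))\le t\}|\le|U|+\Phi(b)-\Phi(a)\le|U|+2t|a-b|.$$

Take the infimum over $U$ and use (2.1). ∎

**THEOREM 3.4.** *If $s>d-1$ and $F\in\mathcal F_s$, then $\int_d^\infty(P_F(L)/L)^\alpha\,dL\le C$.*

*Proof.* For $j\ge0$, put $h_j=2^{-j}$, $t_j=h_j^s$, and

$$v_j=2^{-j}+\int_{\{\rho\ge c_1h_j/2\}}(h_j/\rho)^{1/s}\,dx.$$

Summing a geometric series under the integral shows that $\sum_jv_j\le C$. We replace $v_j$ by a slowly varying majorant. Let $\kappa=\frac12\min(1,s+1-d)$ and $\bar v_j=\sum_{i\ge0}2^{-\kappa|i-j|}v_i$. Then

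$$v_j\le\bar v_j,\qquad\sum_j\bar v_j\le C,\qquad2^{-\kappa}\le\bar v_{j+1}/\bar v_j\le2^\kappa.$$

Since $\rho\ge c_1h_i$ on $\{F=t_i\}$, Lemma 3.2 gives

$$H_{t_i}(\{F=t_i\})+2t_i|a-b|\le Ct_i2^{i(d-1)}\bar v_i.$$

Let $p_j$ attain $D_{t_j}(a,b)$. Split it into the parts where $t_{i+1}<F\le t_i$, for $0\le i<j$, and a part numbered $j$ where $F\le t_j$. On part $i$ we have $F+t_j\ge2^{-s}t_i$. By Lemma 3.3, that part has length at most $C2^{i(d-1)}\bar v_i$. These bounds grow geometrically in $i$, so

$$Eu[p_j]\le L_j:=C'2^{j(d-1)}\bar v_j$$

for a fixed constant $C'$. Note that $L_0\le C$ and $\sqrt2\le L_{j+1}/L_j\le2^d$.

Using $p_{i+1}$ as a competitor for $D_{t_i}$ gives

$$D_{t_i}(a,b)-D_{t_{i+1}}(a,b)\le t_iL_{i+1}.$$

Also $t_{i+1}L_{i+1}\le2^{-\kappa}t_iL_i$. Summing over $i\ge j$, we obtain

$$P_F(L_j)\le D_{t_j}(a,b)-J_F^*(\infty)\le Ct_jL_j.$$

Since $t_j^\alpha=2^{-j(d-1)}$, it follows that

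$$\int_{L_j}^{L_{j+1}}(P_F(L)/L)^\alpha\,dL\le Ct_j^\alpha L_{j+1}\le C\bar v_j.$$

Summing over $j$ completes the proof. ∎

### 3.3. Smoothness at the threshold.

Now let $s=d-1$. Lemma 3.1 then charges each cube a multiple of its volume, so refining the cubes gives no decay by itself. We first relate the price to the whole sublevel set.

**LEMMA 3.5.** *For $0<t\le1$, we have $P_F(2\sqrt d\,t^{-2})\le H_t(\{F\le t\})+\sqrt d\,t$.*

*Proof.* Let $u=D_{t^2}(a,\cdot)$. Along any path $p$ from $a$ to $b$, the function $u$ takes every value in $[0,u(b)]$. By (2.1), the values taken where $F\le t$ have measure at most $H_t(\{F\le t\})$. The other values have measure at most

$$\int_{p\cap\{F>t\}}(F+t^2)\le(1+t)J_F[p].$$

Thus $u(b)\le J_F^*(\infty)+\sqrt d\,t+H_t(\{F\le t\})$. Finally, $u(b)\le2\sqrt d$, so a path attaining $u(b)$ has length at most $2\sqrt d\,t^{-2}$. ∎

For dyadic $T$, define

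$$g_T=(\rho/T)^{d-1}\,\mathbf 1_{\{\rho\le(d+2)T\}}.$$

Summing a geometric series gives

$$\sum_Tg_T\le C\qquad\text{at every point of }\Omega. \tag{3.3}$$

Where $g_T$ has a small average, most points with $\rho\le T$ in a cube much larger than $T$ can be joined to one another at cost $O(T^d)$. The next lemma makes this precise.

**LEMMA 3.6.** *Let $T\le r$ be dyadic, $0<t\le T^d$, and $E\subseteq\{\rho\le T\}$. For every union $R$ of $r$-cubes, there is a union $R'\subseteq R$ of $T$-cubes with*

$$|R'|\le C_1\frac rT\int_Rg_T,\qquad H_t(E\cap R)\le H_t(E\cap R')+C|R|\Big(\frac Tr\Big)^d.$$

*Moreover, $H_t(E\cap R')\le C|R'|$.*

*Proof.* Fix an $r$-cube $Q\subseteq R$. For $x,y\in Q$, let

$$I(x,y)=\int_{[x,y]}g_T\le\sqrt d\,r\int_0^1g_T((1-\theta)x+\theta y)\,d\theta.$$

Integrate first in $x$ when $\theta\le\frac12$, and first in $y$ otherwise. This gives $\iint_{Q\times Q}I\le C_1r|Q|\int_Qg_T$. We can therefore choose $y_Q\in Q$ with

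$$\int_QI(x,y_Q)\,dx\le C_1r\int_Qg_T.$$

Put into $R'$ those $T$-cubes of $Q$ on which $I(\cdot,y_Q)\ge T$ everywhere. Markov's inequality gives the bound on $|R'|$.

Suppose that $z\in E$ lies in one of the other $T$-cubes of $Q$. Choose $x$ in that cube with $I(x,y_Q)<T$. On $[z,x]$ we have $\rho\le(d+1)T$. If $\rho$ exceeded $(d+2)T$ somewhere on $[x,y_Q]$, then a portion of this segment of length at least $T$ would have $(d+1)T\le\rho\le(d+2)T$. There $g_T\ge1$, contrary to the choice of $x$.

Since $F\le C\rho^{d-1}$, we conclude that

$$D_t(z,y_Q)\le CT^d+CT^{d-1}I(x,y_Q)+2\sqrt d\,t\le CT^d.$$

So all such $z$ lie in one set of $D_t$-diameter at most $CT^d$. There are $|R|r^{-d}$ cubes $Q$, which gives the second bound.

For the last assertion, straight segments show that the part of $E$ in any $T$-cube has $D_t$-diameter at most $CT^d$. ∎

**THEOREM 3.7.** *If $s=d-1$ and $F\in\mathcal F_s$, then $\int_d^\infty P_F(L)(\log L)^{d-1}\,dL/L\le C$.*

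*Proof.* Let $n$ be a power of two exceeding a large constant $n_0$, and put

$$\mu_n=\frac1n+\sum_{j=n}^{2n}\int_\Omega g_{2^{-j}}.$$

By (3.3), the sum of $\mu_n$ over powers of two is at most $C$. Set

$$h=2^{-4n},\qquad t=h^{d-1}\le2^{-2nd},\qquad E=\{\rho\le2^{-2n}\}.$$

The hypotheses of Lemma 3.6 on $t$ and $E$ hold for every dyadic $T\ge2^{-2n}$. We shall prove that

$$H_t(E)\le C\mu_nn^{-d} \tag{3.4}$$

by applying that lemma repeatedly, halving the bound on the remaining volume each time.

*Choice of ratios.* Let $S$ be the least integer with $2^{-S}\le n^{-d-1}$. For $0\le i<S$, put

$$x_i=2^i\mu_n,\qquad\xi_i=\min\big(x_i^{3/4},x_i^{1/(2d)}\big).$$

Let $\theta_i$ be the integer power of two in $[B\xi_i/n,\,2B\xi_i/n)$, where the constant $B\ge1$ is fixed below, before $n_0$. Since $1/n\le x_i\le Cn^{d+1}$, for large $n_0$ we have

$$n^{-2}\le\theta_i\le CBn^{-1/4}\le1.$$

*Choice of scales.* We construct unions $R_i$ of $2^{-j_i}$-cubes with $|R_i|\le2^{-i}$, starting from $R_0=\Omega$ and $j_0=n$. Given $R_i$, skip forward to $j=j_i+\log_2(1/\theta_i)$. Then increase $j$ by one at a time until

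$$C_1\theta_i^{-1}\int_{R_i}g_{2^{-j}}\le2^{-i-1}. \tag{3.5}$$

Call this index $j_{i+1}$. Lemma 3.6, with $T=2^{-j_{i+1}}$ and $r=T/\theta_i\le2^{-j_i}$, supplies $R_{i+1}$.

We must check that all $S$ steps finish before $j$ exceeds $2n$. By (3.3) and the definition of $\mu_n$,

$$\sum_{j=n}^{2n}\int_{R_i}g_{2^{-j}}\le C\min(\mu_n,2^{-i}).$$

The number of $j\in[n,2n]$ that violate (3.5) is therefore at most

$$\frac{C\min(x_i,1)}{\theta_i}\le\frac{Cn}B\min\big(x_i^{1/4},x_i^{-1/(2d)}\big).$$

As $x_{i+1}=2x_i$, the sum of these bounds over $i$ is at most $Cn/B$. Fix $B$ so that this is at most $n/2$. The skips advance $j$ by at most $2S\log_2n$ in total, which is at most $n/4$ for large $n_0$. Thus $j$ never exceeds $2n$.

*Summation.* Since $2^{-i}=\mu_n/x_i$, Lemma 3.6 now yields

$$H_t(E)\le C2^{-S}+C\sum_{i<S}2^{-i}\theta_i^d\le Cn^{-d-1}+C\mu_nn^{-d}\sum_{i<S}\min\big(x_i^{3d/4-1},x_i^{-1/2}\big).$$

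The last sum is bounded because $3d/4-1\ge1/2$. This proves (3.4).

Lemma 3.2 with $\tau=2^{-2n}$ gives $H_t(\{F\le t\}\setminus E)\le C2^{-2n/s}$. Put $L_n=2\sqrt d\,2^{8n(d-1)}$. Since $\mu_n\ge1/n$, Lemma 3.5 shows that $P_F(L_n)\le C\mu_nn^{-d}$. Hence

$$\int_{L_n}^{L_{2n}}P_F(L)(\log L)^{d-1}\frac{dL}L\le C\mu_n.$$

Sum over powers of two $n>n_0$. The remaining range of $L$ is bounded. ∎

## 4. A maze construction.

We now build costs that vanish along a long folded arc, with the folds far enough apart that cutting across them is expensive. To make a single cost bad at every length, we flatten such arcs into slabs and stack them.

Fix integers $n\ge1$ and $q\ge0$, and a thickness $0<V\le3^{-q}$. Put

$$\Lambda_n=\sum_{j=1}^n3^{j(d/(s+1)-1)},\qquad h=\frac V{3^n\Lambda_n},\qquad M=nd+q(d-1),\qquad\eta_l=h\,3^{l/(s+1)}.$$

Make a list of $M$ coordinate axes, consisting of $n$ rounds of $1,\dots,d$ followed by $q$ rounds of $1,\dots,d-1$.

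Let $K_0$ be a point. Suppose that $K_{l-1}$ is a polygonal arc from the minimal corner of its bounding box to the maximal corner. Place three copies of this box in a row along the $l$th listed axis, with gaps of width $\eta_l$. The outer boxes carry translates of $K_{l-1}$. The middle box carries its mirror image in a hyperplane orthogonal to that axis, traversed backwards. Two segments parallel to the axis join the three arcs across the gaps. The result, $K_l$, again runs from the minimal corner of its box to the maximal corner.

**DEFINITION 4.1.** *The* maze *with parameters $(n,q,V)$ is $K=K_M$. Its* mass *is $m=3^Mh^{s+1}$, and its* span *is $\ell=3^Mh=m/h^s$. It is* admissible *if $m\le V^{s+1}$.*

Step $l$ changes one side of the box from $w$ to $3w+2\eta_l$. After the first $n$ rounds, every side is at most $2h3^n\Lambda_n=2V$. After the remaining rounds, the first $d-1$ sides are at most $3^q(2V+\eta_M)$. Since $\eta_M^{s+1}=m$, an admissible maze has height at most $2V$ and horizontal sides at most $3$. Also $h\le\eta_{nd}\le V$, so every maze with $q=0$ is admissible.

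Note that $\Lambda_n\asymp1$ if $s>d-1$, and $\Lambda_n=n$ if $s=d-1$. If $s<d-1$, then $\Lambda_n$ is comparable to its last term. Substitution gives

$$m\asymp V^{s+1}\Psi(3^n)\qquad\text{if }q=0, \tag{4.1}$$

$$\ell=\frac{V^{2-d}3^{n(d-1)}}{\Lambda_n}=\frac{Vh^{1-d}}{\Lambda_n^d},\qquad m=\frac{Vh^{s+1-d}}{\Lambda_n^d}\qquad\text{if }V=3^{-q}. \tag{4.2}$$

The copies of $K_0$ are the vertices $z_1,\dots,z_{3^M}$ of the maze, and $e_i=[z_i,z_{i+1}]$ are its edges.

**LEMMA 4.2.** *Distinct vertices are at least $h$ apart, and consecutive edges meet at a right or straight angle. If $i'\ge i+2$, then*

$$\operatorname{dist}(e_i,e_{i'})^{s+1}\ge(i'-i)h^{s+1}.$$

*Proof.* Fix $0\le l<M$, and call the bounding boxes of the copies of $K_l$ *blocks*. Each block contains $3^l$ consecutive vertices. By induction on the later steps, the blocks form a rectangular array: they are all the products of intervals taken from $d$ lists, and the intervals in each list are at least $\eta_{l+1}$ apart. Every edge either lies in a block or joins two neighboring blocks of the array. The case $l=0$ gives the first two assertions.

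Now choose the largest $l$ with $3^l\le i'-i-1$. Then $z_{i+1}$ and $z_{i'}$ lie in different blocks. The one or two blocks containing the ends of $e_i$, and those containing the ends of $e_{i'}$, thus form disjoint rectangular subarrays. Two such subarrays have disjoint index ranges along some axis. So $\operatorname{dist}(e_i,e_{i'})\ge\eta_{l+1}$, and it remains to note that $3^{l+1}\ge i'-i$. ∎

The next lemma turns separation into a lower bound on cost.

**LEMMA 4.3.** *Let $Z\subseteq\mathbb R^d$ be a closed set containing $a$ and $b$, let $\delta=\operatorname{dist}(\cdot,Z)$, and let $0\le h\le|a-b|$. Suppose that $u:Z\to\mathbb R$ satisfies $|u(x)-u(y)|\le A(|x-y|+h)^{s+1}$. Then every path $p$ from $a$ to $b$ satisfies*

$$|u(b)-u(a)|\le CA\int_p(\delta+h)^s.$$

*Proof.* The case $h=0$ follows by a limit, so let $h>0$. Start at $x_0=a$. Put $r_i=\delta(x_i)+h$, and let $x_{i+1}$ be the first later point of $p$ at distance $r_i/2$ from $x_i$. If there is none, put $x_{i+1}=b$ and stop. The process ends because $p$ has finite length.

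Each step but the last contributes at least $(r_i/2)^{s+1}$ to the integral. In the last step, $\delta(x_i)\le|x_i-b|<r_i/2$. So $r_i<2h$, and $r_i^{s+1}\le Ch^sEu[p]$. Altogether, $\sum_ir_i^{s+1}\le C\int_p(\delta+h)^s$.

Let $y_i$ be a point of $Z$ nearest to $x_i$. Then $|y_i-y_{i+1}|\le3r_i$, and summing the increments of $u$ along the $y_i$ finishes the proof. ∎

**LEMMA 4.4.** *Take a finite or infinite sequence of admissible mazes with masses $m_j$, spans $\ell_j$, and thicknesses satisfying $\sum_jV_j\le1$. There is an $F\in\mathcal F_s$ with $J_F^*(\infty)=0$ such that, for every $j$ and every path $p$ from $a$ to $b$,*

$$Eu[p]\le c_3\ell_j\quad\Longrightarrow\quad J_F[p]\ge c_3m_j.$$

*The constant $c_3>0$ depends only on $d,s,a,b$.*

*Proof.* After a similarity depending only on $a$ and $b$, we may suppose that

$$\Omega\supseteq[-3,3]^{d-1}\times[0,4],\qquad a_d\le0,\qquad b_d\ge4.$$

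This changes lengths, costs, and norms by bounded factors.

Attach vertical stalks of length $V_j$ below the first vertex and above the last vertex of the $j$th maze. Join the resulting arcs end to end, going upwards from the origin. By reflecting each maze in horizontal coordinates as necessary, we keep them all above $[-3,3]^{d-1}$. Their total height $z^*$ is at most $4$. Let $Z$ be the union of these arcs with the half-spaces $\{x_d\le0\}$ and $\{x_d\ge z^*\}$. This set is closed.

Let $\delta=\operatorname{dist}(\cdot,Z)$. By [16, Chapter VI, Theorem 2], there is a function $\tilde\delta\asymp\delta$, smooth off $Z$, with $|\partial^\beta\tilde\delta|\le C_\beta\delta^{1-|\beta|}$. The constants do not depend on $Z$. Hence

$$|\partial^\beta(\tilde\delta^s)|\le C\delta^{s-|\beta|}\qquad\text{for }|\beta|\le k+1.$$

The derivatives of order at most $k$ extend by zero to $Z$. Those of order $k$ are $\sigma$-Hölder: use the bound of order $k+1$ when $|x-y|\le\delta(x)/2$, and the bound of order $k$ otherwise. So $F=c\tilde\delta^s$ belongs to $\mathcal F_s$ for a suitable $c$.

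A path can go from $a$ through any finite number of the mazes at zero cost. It can then rise vertically to height $z^*$ and continue to $b$ at zero cost. The vertical part can be made arbitrarily short, so $J_F^*(\infty)=0$.

Fix one of the mazes, and drop its index. Define $u=ih^{s+1}$ on $[z_i,z_{i+1})$ and $u(z_{3^M})=m$. Extend $u$ to $Z$ by $u(z_1)$ below the maze and by $m$ above it. We claim that

$$|u(x)-u(y)|\le|x-y|^{s+1}+2h^{s+1}\qquad(x,y\in Z). \tag{4.3}$$

On the maze, this follows from Lemma 4.2. For $|x-y|\ge V$, it follows from admissibility. If $|x-y|<V$ and $u(x)\ne u(y)$, then both points lie on the maze or its stalks. Nearest-point projection onto the horizontal slab spanned by the maze collapses the stalks to the end vertices. It preserves $u$ and does not increase distances, so (4.3) holds in this case too.

Since $u(b)-u(a)\ge m/2$, Lemma 4.3 gives $m\le C(J_F[p]+h^sEu[p])$. The conclusion follows because $h^s=m/\ell$. ∎

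We can now prove the main result.

**THEOREM 4.5.** *Let $d\ge2$, $s>0$, and $a\ne b$ in $\Omega=[0,1]^d$. Let $\phi:[d,\infty)\to[0,\infty)$ be nonincreasing with limit zero. A cost $F\in C^s_+$ with $P_F(L)\ge\phi(L)$ for all $L\ge d$ exists*

1. *always, when $s<d-1$;*
2. *if and only if $\int_d^\infty\phi(L)(\log L)^{d-1}\,dL/L<\infty$, when $s=d-1$;*
3. *if and only if $\int_d^\infty(\phi(L)/L)^{(d-1)/s}\,dL<\infty$, when $s>d-1$.*

*Proof.* Multiplying $F$ by a positive constant multiplies $P_F$ by the same constant. Necessity therefore follows from Theorems 3.4 and 3.7.

For sufficiency, we find lengths $L_j\uparrow\infty$ and, for all large $j$, admissible mazes such that

$$\sum_jV_j<\infty,\qquad c_3\ell_j\ge L_{j+1},\qquad m_j\ge c\,\phi(L_j). \tag{4.4}$$

After discarding finitely many of them, we may apply Lemma 4.4. For large $j$ and $L_j\le L\le L_{j+1}$, it gives $P_F(L)\ge c_3m_j\ge c\,\phi(L)$. Since $P_F$ is positive and nonincreasing, and $\phi$ is bounded, a multiple of $F$ then works for all $L\ge d$.

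*Case $s<d-1$.* Choose $L_j\uparrow\infty$ with $\phi(L_j)\le2^{-j(s+1)}$. Take $q_j=0$ and $V_j=2^{-j}$. By (4.1), $m_j\asymp2^{-j(s+1)}$ whatever $n_j$ is. As $n_j\to\infty$, we have $h_j\to0$ and so $\ell_j\to\infty$. A large $n_j$ gives (4.4).

*Case $s=d-1$.* Let $L_j=2^{2^j}$. The integral condition implies $\sum_j2^{jd}\phi(L_j)<\infty$. Take $n_j=2^{j+1}$, and let $V_j=3^{-q_j}$ be the least integer power of three with

$$V_j\ge j^{-2}+2^{jd}\phi(L_j).$$

These thicknesses are summable. By (4.2), for large $j$,

$$m_j=V_jn_j^{-d}\ge2^{-d}\phi(L_j),\qquad c_3\ell_j\ge c_33^{n_j}/n_j\ge2^{n_j}=L_{j+1}.$$

The maze is admissible because $n_j\ge j^2\ge1/V_j$.

*Case $s>d-1$.* Let $L_j=2^j$. The integral condition implies $\sum_jL_j(\phi(L_j)/L_j)^\alpha<\infty$. Let $V_j=3^{-q_j}$ be the least integer power of three with

$$V_j\ge j^{-2}+L_j(\phi(L_j)/L_j)^\alpha,$$

and let $n_j$ be least with $c_3\ell_j\ge L_{j+1}$. For $n=1$, the span is at most $Cj^{2(d-2)}$. Each increment of $n$ multiplies it by at most $3^{d-1}$. Hence $\ell_j\asymp L_j$ for large $j$. Now (4.2) gives $h_j^{d-1}\asymp V_j/L_j$, and so

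$$m_j=\ell_jh_j^s\asymp L_j(V_j/L_j)^{1/\alpha}\ge\phi(L_j).$$

Since $\alpha<1$, the masses decay exponentially in $j$, whereas $V_j\ge j^{-2}$. The mazes are therefore admissible for large $j$. ∎

For example, the price of a planar Lipschitz cost can eventually stay above $(\log L)^{-2}(\log\log L)^{-\beta}$ exactly when $\beta>1$. For a planar cost with Lipschitz gradient, it can stay above $L^{-1}(\log L)^{-\beta}$ exactly when $\beta>2$.

If the cost is allowed to depend on $L$, a single maze is extremal.

**THEOREM 4.6.** *For $L\ge d$, we have $\sup_{F\in\mathcal F_s}P_F(L)\asymp\Psi(L^{1/(d-1)})$.*

*Proof.* The upper bound is trivial if $s<d-1$ or $L\le d^2$. Otherwise, use monotonicity of $P_F$ and restrict the integral to $[L/2,L]$ in Theorem 3.4, or to $[\sqrt L,L]$ in Theorem 3.7.

For the lower bound, apply Lemma 4.4 to the maze with $q=0$, $V=1$, and the least $n$ for which $c_3\ell\ge L$. By (4.1), $P_F(L)\ge c\Psi(3^n)$. This settles the case $s<d-1$. By (4.2), we have $n\le C\log L$ if $s=d-1$, and $3^{n(d-1)}\le CL$ if $s>d-1$. ∎

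Exact zeros of $F$ are not needed in Theorem 4.6. Indeed, $P_{F+\lambda}(L)\to P_F(L)$ as $\lambda\to0$, so the supremum over strictly positive costs is the same.

For $d=2$ and $s\le1$, both theorems hold on every compact convex domain with nonempty interior, with constants depending on the domain and with $L\ge\max(2,|a-b|)$. This is the setting of [12]. The construction uses no other property of $\Omega$. For the upper bounds, extend $F$ to a surrounding square as $F\circ\pi$, where $\pi$ is the nearest-point projection onto the domain. Projecting a path increases neither its length nor its cost, so the extension does not change $J_F^*(L)$.

## 5. Consequences for computation.

We begin with the error caused by a multiplier $\lambda$, or equivalently by regularizing the degenerate Eikonal equation.

**COROLLARY 5.1.** *For $0<\lambda\le\frac12$,*

$$\sup_{F\in\mathcal F_s}\big(J_{F+\lambda}^*(\infty)-J_F^*(\infty)\big)\asymp\Psi(\lambda^{-1/s}).$$

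*Proof.* The difference is at most $P_F(L)+\lambda L$. Apply Theorem 4.6 with $L=d$, $L=d\lambda^{-1/2}$, or $L=d\lambda^{-\alpha}$, according as $s$ is below, at, or above $d-1$.

Conversely, take the maze with $q=0$, $V=1$, and the least $n$ for which $h^s\le\lambda$. Since $h\le C3^{-n}$, we have $3^n\le C\lambda^{-1/s}$. The cost in Lemma 4.4 has $J_F^*(\infty)=0$ and

$$J^*_{F+\lambda}(\infty)\ge c_3\min(m,\lambda\ell)=c_3m.$$

Now use (4.1). ∎

In the experiments of [12], evaluating and processing $F$ took more time than solving the network problems. It is therefore natural to count evaluations. Let $e(N)$ be the infimum of the worst-case error over $\mathcal F_s$ among deterministic methods that approximate $J_F^*(\infty)$ from $N$ values of $F$. The points may be chosen adaptively, and all other computation is free. Our lower bound combines a maze with the standard device of hiding bumps between the sample points [13].

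**THEOREM 5.2.** *For $N\ge2$, we have $e(N)\asymp\Psi(N^{1/d})$. For finite $L\ge|a-b|$, the value $J_F^*(L)$ can be approximated on $\mathcal F_s$ from $N$ values with error at most $CLN^{-s/d}$.*

*Proof.* For the upper bounds we may assume that $N$ is large. Sample $F$ on a regular grid, and output the optimal value for any $\tilde F\in\mathcal F_s$ with the same samples. Piecewise polynomial interpolation shows that $|F-\tilde F|\le\lambda:=CN^{-s/d}$. For finite $L$, the error is at most $\lambda L$. For $L=\infty$, apply Corollary 5.1 to both $F$ and $\tilde F$.

For the lower bound, take the maze with $q=0$, $V=1$, and the least $n$ for which $3^{nd}\ge2N+4$. We use the coordinates, the set $Z$, and the cost $F$ from the proof of Lemma 4.4. Run the method on $F_0=F/2$. Mark each vertex other than the two ends if no sample lies within $h/4$ of it. By Lemma 4.2, at least half of the vertices are marked.

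Let $\chi\ge0$ be smooth, equal to $1$ for $|x|\le1/6$, and equal to $0$ for $|x|\ge1/5$. For small $c$, the cost

$$F_1(x)=F_0(x)+c\,h^s\sum_{z_i\text{ marked}}\chi\Big(\frac{x-z_i}h\Big)$$

belongs to $\mathcal F_s$. The method gives the same output on $F_0$ and $F_1$.

Let $Z'$ be $Z$ with the open balls of radius $h/12$ about the marked vertices removed. Within $h/6$ of a marked vertex, $F_1\ge ch^s$ and $\operatorname{dist}(\cdot,Z')\le h$. Elsewhere, $\operatorname{dist}(\cdot,Z')\le3\operatorname{dist}(\cdot,Z)$. Hence $F_1\ge c\operatorname{dist}(\cdot,Z')^s$ everywhere.

For $x\in Z'$, let $u_1(x)$ be $h^{s+1}$ times the number of marked vertices preceding $x$. Its increments are bounded by those of $u$, so it satisfies (4.3). Suppose that $u_1(x)\ne u_1(y)$ and $|x-y|<1$. After the stalks are collapsed, the two points lie either on nonconsecutive edges or on the two edges at a marked vertex. In both cases, Lemma 4.2 gives $|x-y|\ge h/12$. It follows that

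$$|u_1(x)-u_1(y)|\le C|x-y|^{s+1}\qquad(x,y\in Z').$$

Lemma 4.3, with its parameter $h$ equal to zero, yields $J_{F_1}^*(\infty)\ge cm$. But $J_{F_0}^*(\infty)=0$. On one of the two costs, the error is thus at least $cm\ge c\Psi(N^{1/d})$. ∎

Finally, we return to networks. A network has its nodes in $\Omega$, and each edge is a straight segment weighted by the integral of $F$. Its error for the unconstrained problem is $J_G^*(\infty)-J_F^*(\infty)$.

**COROLLARY 5.3.** *Let $d=2$.*

1. *For large $N$, one of the cellular networks of [12] has at most $N$ nodes and error at most $C(\log N)^{-2}$ for every $F\in\mathcal F_1$.*
2. *For every $N\ge2$, there is an $F\in\mathcal F_1$ for which every network with at most $N$ nodes has error at least $c(\log N)^{-2}$.*
3. *If $s<1$ and $\varepsilon_N\downarrow0$, there is a single $F\in C^s_+$ such that, for all $N\ge2$, every network with at most $N$ nodes has error at least $\varepsilon_N$.*

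*Proof.* The cellular network with parameters $(i,0,i)$ in [12, section 4] has $O(i^3)$ nodes. For $F\in\mathcal F_1$, it satisfies (1.2) with $\gamma=O(1/i)$ and $\Delta_G=O(1/i)$. Taking $L=\sqrt i$, we find that its error is at most $P_F(\sqrt i)+Ci^{-1/2}$. Theorem 4.6 gives part 1.

A cheapest network path can be chosen without repeated nodes, and it then has length at most $2N$. So every network with at most $N$ nodes has error at least $P_F(2N)$. Parts 2 and 3 follow from Theorems 4.6 and 4.5. ∎

The lower bounds allow the network to be designed with full knowledge of $F$. For the unconstrained planar problem with Lipschitz costs, the cellular networks therefore have the best possible worst-case order, although that order is only logarithmic.

## 6. Conclusion.

We have determined how slowly the value of the C-LCMCPP on a cube can approach its unconstrained limit, in every dimension $d\ge2$ and every Hölder class. There is no restriction below smoothness $d-1$, and an exact integral condition at and above it. The same estimates give the worst-case orders for regularization and for deterministic sampling. For planar Lipschitz costs, accuracy $\varepsilon$ in the unconstrained problem requires, in the worst case, $\exp(\Theta(\varepsilon^{-1/2}))$ units of length, network nodes, and deterministic evaluations.

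Two questions remain. The bumps in Theorem 5.2 sit at a fixed fraction of the vertices and could be found by random sampling, so our argument gives no lower bound for randomized methods. Also, for $s>1$ our upper bounds use the flat faces of the cube through fact (A). We do not know whether the boundary of a general convex domain can raise the price.
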